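# Iterated Generalized Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterating generalized barycenters turns every backward differentiation formula (BDF) into a variational scheme on the Wasserstein space. In a Hilbert space these formulas are stable up to order six. We prove that in the Wasserstein space, in dimension at least two, they are stable only up to order two. For the orders three to six we construct explicit exponentially growing solutions; for BDF3 the solution is a rotating equilateral triangle. We deduce that these schemes diverge for a large class of gradient flows, including the heat equation, even when the starting values are accurate to all orders. Finally, we show that no choice of weights improves on the local error $O(\tau^3)$ of BDF2 for general measures, even for a smooth potential energy.

## 1 Introduction and main results

Let $H$ be a real separable Hilbert space and let $\lambda=(\lambda_1,\dots,\lambda_k)$ be real weights with sum one. Tornabene, Veneroni and Savaré [14] proved that, for all $\nu_1,\dots,\nu_k\in\mathcal P_2(H)$, the functional
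$$\mathcal E(\mu)=\sum_{j=1}^k\lambda_jW_2^2(\mu,\nu_j)$$
has a minimizer, which they call a *generalized barycenter*. They relate the weights $(4/3,-1/3)$ to the variational BDF2 scheme of Matthes and Plazotta [11]. Their theorem allows any number of weights of either sign, so the higher formulas can be written down too. We ask whether they work.

Given an energy $\Phi$, a time step $\tau>0$ and starting values $\mu_0,\dots,\mu_{k-1}$, a *discrete solution* is a sequence such that, for $n\ge k$,
$$\mu_n\in\operatorname*{arg\,min}_{\mu\in\mathcal P_2(H)}\Big\{\sum_{j=1}^k\lambda_jW_2^2(\mu,\mu_{n-j})+2b\tau\,\Phi(\mu)\Big\},\qquad b:=\sum_{j=1}^kj\lambda_j>0.\tag{1.1}$$
In a Hilbert space, the Euler–Lagrange equation of (1.1) is the multistep method $x_n-\sum_j\lambda_jx_{n-j}=-b\tau\nabla\Phi(x_n)$. Accordingly, we say that $\lambda$ has *order* $p$ if $\sum_jj^r\lambda_j=0$ for $2\le r\le p$. The BDF$k$ weights are the only $k$ weights of order $k$:

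| $k$ | $\lambda$ |
|---|---|
| 2 | $(4,-1)/3$ |
| 3 | $(18,-9,2)/11$ |
| 4 | $(48,-36,16,-3)/25$ |
| 5 | $(300,-300,200,-75,12)/137$ |
| 6 | $(360,-450,400,-225,72,-10)/147$ |

For $\Phi=0$, the scheme is an iteration of generalized barycenters. We call $\lambda$ *stable* on $\mathcal P_2(H)$ if there is a constant $C$ such that every discrete solution with $\Phi=0$ satisfies
$$\sup_nW_2(\mu_n,\mu_0)\le C\max_{j<k}W_2(\mu_j,\mu_0).$$
This is Dahlquist's zero-stability. In a Hilbert space, BDF$k$ has this property exactly for $k\le6$ [4, 8].

When $\dim H\ge2$, we identify a plane of $H$ with $\mathbb C$.

**Theorem 1.1.** *Let $\dim H\ge2$. The BDF$k$ weights are stable on $\mathcal P_2(H)$ if and only if $k\le2$.*

*Moreover, for $3\le k\le6$ there are $m\in\{2,3\}$ and $z\in\mathbb C$ with $|z|>1.08$ such that, for every $x\ne0$, each of the measures*
$$\mu_n=\frac1m\sum_{g^m=1}\delta_{gxz^n}$$
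*is the unique generalized barycenter of its $k$ predecessors.*

For BDF3, $\mu_n$ sits on an equilateral triangle which turns by about $24^\circ$ and grows by about $10\%$ at each step. The optimal plans from $\mu_n$ to $\mu_{n-1}$ and $\mu_{n-2}$ follow the vertices, while the plan to $\mu_{n-3}$ permutes them. This multiplies one coefficient of the linear recursion by a root of unity, and a characteristic root leaves the unit disc. The effect needs two dimensions: on $\mathcal P_2(\mathbb R)$, BDF3, BDF4 and BDF5 are stable (Proposition 3.3).

The instability also occurs around general initial data and in the presence of diffusion. Let $H=\mathbb R^d$, let $m_2^2$ denote the second moment, and write $\mu^h\rightharpoonup\mu$ for narrow convergence with bounded second moments. We consider proper functionals $\Phi:\mathcal P_2(\mathbb R^d)\to(-\infty,+\infty]$ such that:

* **(H1)** $\Phi$ is sequentially lower semicontinuous for $\rightharpoonup$, and $\Phi+\eta\,m_2^2$ is bounded below for every $\eta>0$;
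* **(H2)** $\limsup_h\Phi(\beta*\rho^h)\le\Phi(\beta)$ for all $\beta$, whenever $\rho^h\rightharpoonup\delta_0$.

The entropy and the porous medium energies qualify, since convolution does not increase them. So do potential and interaction energies with continuous kernels of growth $o(|x|^2)$, and sums of all these.

**Theorem 1.2.** *Let $d\ge2$ and $3\le k\le6$, let $\lambda$ be the BDF$k$ weights, and let $\Phi$ satisfy (H1) and (H2). Fix $\tau,\delta>0$, an integer $N\ge k$, and $\beta_0,\dots,\beta_{k-1}\in\mathcal P_2(\mathbb R^d)$. Then there are starting values with*
$$W_2(\mu_j,\beta_j)\le\delta,\qquad\Phi(\mu_j)\le\Phi(\beta_j)+\delta\qquad(0\le j<k),$$
*such that every discrete solution starting from them satisfies*
$$m_2(\mu_n)\ge\delta\,(1.08)^{\,n-k}\qquad(k\le n\le N).$$

For example, let $\beta_j$ be the values at times $j\tau$ of any solution of the heat equation in $\mathcal P_2(\mathbb R^d)$, and take $\delta=e^{-1/\sqrt\tau}$ and $N=\lceil T/\tau\rceil$. The starting errors are smaller than every power of $\tau$, yet $m_2(\mu_N)\to\infty$ as $\tau\to0$.

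Stable weights of every order do exist, if more steps are allowed (Corollary 3.2). Our last result shows that they meet a second obstruction. Let $V\in C_c^\infty(\mathbb R^d)$ and $\Phi(\mu)=\int V\,d\mu$, and let $F_t$ be the flow of $-\nabla V$. The exact solution through $\nu$ is $(F_t)_\sharp\nu$. Denote by $M_\tau(\nu)$ the set of minimizers of (1.1) with the exact past values $\mu_{n-j}=(F_{-j\tau})_\sharp\nu$, and define the local error
$$\operatorname{err}_\tau(\nu):=\inf\{W_2(\mu,\nu):\mu\in M_\tau(\nu)\}.$$

**Theorem 1.3.** *(i) Let $\lambda$ have order $p\ge2$. There are $C,\tau_0>0$, depending only on $\lambda$ and $V$, such that $W_2(\mu,\nu)\le C\tau^3$ for all $\tau\le\tau_0$, $\nu\in\mathcal P_2(\mathbb R^d)$ and $\mu\in M_\tau(\nu)$. If $d=1$, the bound improves to $C\tau^{p+1}$.*

*(ii) Let $d\ge2$. There are $V\in C_c^\infty(\mathbb R^d)$ and a circle $\Gamma\subset\mathbb R^d$ such that, for every $\lambda$ of order $p\ge3$,*
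$$\limsup_{\tau\to0}\ \tau^{-3}\sup_{\nu\in\mathcal P(\Gamma)}\operatorname{err}_\tau(\nu)>0.$$
*Moreover, for every positive function $\eta$ with $\eta(\tau)\to0$ as $\tau\to0$, a residual set of measures $\nu\in\mathcal P(\Gamma)$ satisfies*
$$\limsup_{\tau\to0}\frac{\operatorname{err}_\tau(\nu)}{\tau^3\eta(\tau)}=+\infty.$$

Theorem 1.2 concerns perturbed starting values, as does the classical definition of convergence of a multistep method. We do not claim divergence from exact starting values. Theorem 1.3 concerns a single step and general measures. It does not determine the best global order of a stable scheme, and it does not exclude a higher order for smooth positive densities.

### 1.1 Literature review and related problems

**Variational multistep schemes.** The closest earlier work is [11], where BDF2 is shown to converge in a class of metric spaces that includes the Wasserstein space. A variant based on geodesic extrapolation is studied in [6]. Higher BDF schemes were formulated for one-dimensional Wasserstein flows in [5]. Sufficient conditions for the stability of multistep and multistage schemes in metric spaces are given in [9].

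Matthes and Plazotta did not expect their energy estimate to extend beyond order two, because A-stability is lost there. That loss does not cause divergence in a Hilbert space, where BDF3, BDF4 and BDF5 are still gradient stable [2, 13]. Theorem 1.1 shows that in the Wasserstein space even zero-stability fails. I am not aware of an earlier result of this kind, or of a lower bound like Theorem 1.3(ii).

**Signed barycenters.** After [14], Jacobs and Zhou [10] gave optimality and uniqueness criteria in terms of Kantorovich potentials. Gallouët, Natale and Todeschi [7] developed a duality theory by lifting the problem to random variables. Both papers treat a single minimization. Since BDF$k$ has at least two positive weights for $k\ge3$, the uniqueness theorem of [14] does not apply, and global minimality has to be proved directly. We do this with the same lift.

**Borrowed ideas.** Lemma 5.1 is a splitting result of Brezis–Lieb type. It extends, in $\mathbb R^d$, the continuity of the coupling term proved in [14, Lemma 4.2]. The comparison in Lemma 6.1 is the one behind the variance inequality of [3]; see also [10]. Theorem 1.3(ii) exploits the fact that a composition of gradient maps need not be a gradient, which is also the source of curvature in Otto's calculus [12].

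### 1.2 Plan of the paper

Section 2 fixes the notation. Section 3 contains the positive results: a stability criterion and the one-dimensional case. Theorems 1.1, 1.2 and 1.3 are proved in Sections 4, 5 and 6.

## 2 Setting and notation

We refer to [1] for optimal transport and for the gluing lemma. We write $X\sim\mu$ if the random variable $X$ has law $\mu$, and $\|X\|$ for its $L^2$ norm. Set
$$[\mu,\nu]:=\max\{\mathbb E\,X\cdot Y:X\sim\mu,\ Y\sim\nu\},$$
so that $W_2^2(\mu,\nu)=m_2^2(\mu)+m_2^2(\nu)-2[\mu,\nu]$. On $\mathbb C\subset H$ the scalar product is $u\cdot v=\operatorname{Re}(u\bar v)$, and $\mathrm i$ is the imaginary unit.

By the triangle inequality,
$$\big|W_2^2(\mu,\nu)-W_2^2(\mu,\sigma)-W_2^2(\sigma,\nu)\big|\le2\,W_2(\mu,\sigma)\,W_2(\sigma,\nu).\tag{2.1}$$

We use two results from [14].

* By [14, Lemma 4.1], $\mathcal E(\mu)\ge\frac12m_2^2(\mu)-C$, where $C$ depends only on $\lambda$ and on a bound for the second moments of the $\nu_j$.
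* By [14, Theorem 1.3], for $H=\mathbb R$ the generalized barycenter is unique, with quantile function $P_{\mathcal K}(\sum_j\lambda_jX_{\nu_j})$. Here $X_\nu$ is the quantile function of $\nu$, and $P_{\mathcal K}$ is the projection of $L^2(0,1)$ onto the cone of nondecreasing functions.

Finally, a polynomial $P$ of degree $k$ with $P'(z_0)\ne0$ has a root $z$ with
$$|z-z_0|\le k\,|P(z_0)/P'(z_0)|.\tag{2.2}$$
Indeed, $P'(z_0)/P(z_0)$ is the sum of $1/(z_0-z)$ over the $k$ roots.

## 3 Stable weights and the one-dimensional case

**Lemma 3.1.** *If $s:=2\sum_j(j-1)|\lambda_j|<1$, then $\lambda$ is stable on $\mathcal P_2(H)$.*

*Proof.* Let $d_n=W_2(\mu_n,\mu_{n-1})$ and $e_j=W_2(\mu_{n-1},\mu_{n-j})$. Using $\mu_{n-1}$ as a competitor for $\mu_n$, and then (2.1), we get
$$0\ge\sum_j\lambda_j\big(W_2^2(\mu_n,\mu_{n-j})-e_j^2\big)\ge d_n^2-2d_n\sum_j|\lambda_j|e_j.$$
Since $e_j\le d_{n-1}+\dots+d_{n-j+1}$, it follows that $d_n\le s\max_{1\le r<k}d_{n-r}$. Thus $d_n$ decays geometrically, and summing gives the claim. ∎

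**Corollary 3.2.** *BDF1 and BDF2 are stable on $\mathcal P_2(H)$. For every $p$ there are stable weights of order $p$.*

*Proof.* For BDF1 and BDF2 we have $s=0$ and $s=2/3$.

For $p\ge2$ and a large integer $L$, solve the Vandermonde system $\sum_{i=1}^{p-1}c_i(iL)^r=-1$, $2\le r\le p$. Its solution satisfies $c_i=O(L^{-2})$. Put weight $1$ at $j=1$ and weight $c_i$ at $j=iL$, and normalize the sum to one. These weights have order $p$, with $s=O(1/L)$ and $b=1+O(1/L)$. ∎

The next statement is included for comparison. Its proof is the quadratic stability argument of [2].

**Proposition 3.3.** *For $k=3,4,5$, the BDF$k$ weights are stable on $\mathcal P_2(\mathbb R)$.*

*Proof.* Let $X_n$ be the quantile function of $\mu_n$, and set $\Delta_n=X_n-X_{n-1}$ and $a_r=\sum_{j>r}\lambda_j$. Testing the projection that defines $X_n$ with $X_{n-1}$ gives
$$\sum_{r=0}^{k-1}a_r\langle\Delta_{n-r},\Delta_n\rangle=\Big\langle X_n-\sum_j\lambda_jX_{n-j},\Delta_n\Big\rangle\le0.$$
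With $c=\cos\theta$, the function $\sum_ra_r\cos r\theta$ is a positive multiple of
$$9-7c+4c^2,\qquad12-14c+26c^2-12c^3,\qquad12+26c+178c^2-252c^3+96c^4,$$
respectively. All three polynomials are positive on $[-1,1]$.

Summing over $n$ and using Parseval's identity, we obtain $\sum_{n\ge k}\|\Delta_n\|^2\le C\sum_{n=1}^{k-1}\|\Delta_n\|^2$. The same estimate holds from any later time. Hence $R_n=\sum_{r\ge n}\|\Delta_r\|^2$ satisfies $R_{n+k-1}\le C(R_n-R_{n+k-1})$, and it decays geometrically. ∎

## 4 Proof of Theorem 1.1

We first give a condition under which a regular polygon is the global minimizer of $\mathcal E$. We then verify it for $k=3,\dots,6$.

### 4.1 Barycenters of regular polygons

Let $m\in\{2,3\}$ and let $G$ be the group of $m$-th roots of unity. Let $I_+$ and $I_-$ be the sets of indices of the positive and of the negative weights. For $z\in\mathbb C\setminus\{0\}$ and $l\in I_-$, set
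$$h_l=\max_{g\in G}\operatorname{Re}(gz^{-l})\ge0,\qquad K_l=\{y\in\operatorname{conv}(Gz^{-l}):\operatorname{Re}y=h_l\}.$$

**Definition 4.1.** We call $z$ a *twisted root* of $\lambda$ if there are $g_i\in G$, $a_{il}\ge0$ and $y_{il}\in K_l$, for $i\in I_+$ and $l\in I_-$, such that $\sum_ia_{il}=|\lambda_l|$ and the numbers
$$B_i=\lambda_ig_iz^{-i}-\sum_{l\in I_-}a_{il}\,y_{il}\qquad(i\in I_+)$$
are nonzero, have sum $1$, and pairwise form angles smaller than $\pi/m$.

For $0<\varepsilon\le1$, let $\xi$ be a random variable which is $0$ with probability $1-\varepsilon$ and is otherwise uniform on $\varepsilon^{-1/2}G$. Thus $\|\xi\|=1$. Let $\sigma_\varepsilon(x)$ be the law of $\xi x$. Theorem 1.1 only needs $\varepsilon=1$; small $\varepsilon$ is used in Section 5.

**Lemma 4.2.** *Let $z$ be a twisted root of $\lambda$. There is $c>0$ such that, for all $0<\varepsilon\le1$ and $x\ne0$, the functional $\mathcal E$ with data $\nu_j=\sigma_\varepsilon(xz^{-j})$ satisfies*
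$$\mathcal E(\mu)\ge\mathcal E(\sigma_\varepsilon(x))+c\,W_2^2(\mu,\sigma_\varepsilon(x))\qquad\forall\mu\in\mathcal P_2(H).$$

*Proof.* Up to an additive constant, $\mathcal E(\mu)$ equals
$$J(\mu)=m_2^2(\mu)-2\sum_j\lambda_j[\mu,\nu_j].$$

*Upper bound at the polygon.* Since $\xi g_i$ has the same law as $\xi$,
$$[\sigma_\varepsilon(x),\nu_i]\ge|x|^2\operatorname{Re}(g_iz^{-i})\qquad(i\in I_+).$$
For any coupling $(\xi,\xi')$ of two copies of $\xi$, we have $(\xi x)\cdot(\xi'xz^{-l})\le|x|^2h_l|\xi||\xi'|$. Hence
$$[\sigma_\varepsilon(x),\nu_l]\le|x|^2h_l\qquad(l\in I_-).$$
Summing with the weights gives $\sum_j\lambda_j[\sigma_\varepsilon(x),\nu_j]\ge|x|^2\sum_i\operatorname{Re}B_i=|x|^2$. Therefore
$$J(\sigma_\varepsilon(x))\le-|x|^2.\tag{4.1}$$

*Lower bound at an arbitrary measure.* By the gluing lemma, there are $X\sim\mu$ and copies $\xi_i$ of $\xi$, for $i\in I_+$, such that
$$[\mu,\nu_i]=\mathbb E\,X\cdot(\xi_ixg_iz^{-i}).$$
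If $l\in I_-$ and $y\in Gz^{-l}$, then $\xi_ixy\sim\nu_l$, so $[\mu,\nu_l]\ge\mathbb E\,X\cdot(\xi_ixy)$. By linearity the same inequality holds for $y=y_{il}$. With $S=x\sum_i\xi_iB_i$, we obtain $\sum_j\lambda_j[\mu,\nu_j]\le\mathbb E\,X\cdot S$, that is,
$$J(\mu)\ge\|X-S\|^2-\|S\|^2.\tag{4.2}$$

We claim that there is $\kappa>0$ such that, for $i,j\in I_+$ and $u,v\in\{0\}\cup G$,
$$2\,(uB_i)\cdot(vB_j)\le(|u|^2+|v|^2)\,B_i\cdot B_j-\kappa|u-v|^2.\tag{4.3}$$
For $u=v$ this is an equality. For the finitely many other pairs, it suffices to check strict inequality with $\kappa=0$. If one of $u,v$ vanishes, this says that $B_i\cdot B_j>0$, which is true. If neither vanishes, the angle between $uB_i$ and $vB_j$ exceeds $\pi/m$, while the angle between $B_i$ and $B_j$ is smaller than $\pi/m$. The claim follows.

By homogeneity, (4.3) applies to $u=\xi_i$ and $v=\xi_j$. Set $D=\sum_{i<j}\|\xi_i-\xi_j\|^2$. Expanding the square and using $\sum_iB_i=1$, we find $\|S\|^2\le|x|^2(1-\kappa D)$. Together with (4.1) and (4.2), this gives
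$$J(\mu)-J(\sigma_\varepsilon(x))\ge\|X-S\|^2+\kappa|x|^2D.$$
Finally, for a fixed $i_0\in I_+$,
$$W_2(\mu,\sigma_\varepsilon(x))\le\|X-\xi_{i_0}x\|\le\|X-S\|+|x|\sqrt D\,\sum_i|B_i|.$$
The last two inequalities prove the lemma. ∎

### 4.2 Twisted roots of the BDF weights

**Lemma 4.3.** *For $3\le k\le6$, the BDF$k$ weights have a twisted root with $|z|>1.08$.*

*Proof.* In all four cases, $I_+$ consists of the odd indices and $I_-$ of the even ones.

**Case $k=3$.** Take $m=3$, $\omega=e^{2\pi\mathrm i/3}$ and
$$P(z)=11z^3-18z^2+9z-2\omega.$$
At $z_0=1+0.45\,\mathrm i$,
$$P(z_0)=-0.0375+(1.697625-\sqrt3)\,\mathrm i,\qquad P'(z_0)=-0.6825+13.5\,\mathrm i.$$
Thus $|P(z_0)|<0.051$, and by (2.2) there is a root with $|z-z_0|<0.012$. It satisfies
$$|z|>1.08,\qquad23.5^\circ<\arg z<25^\circ,\qquad40.9^\circ<\arg(2z-1)<43.1^\circ.$$
Since $2\arg z<60^\circ$, we have $z^{-2}\in K_2$. Choose
$$11B_1=18z^{-1}-9z^{-2},\qquad11B_3=2\omega z^{-3}.$$
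The equation $P(z)=0$ says that $B_1+B_3=1$. The angle between $B_1$ and $B_3$ is $120^\circ-\arg z-\arg(2z-1)$, which lies in $(51^\circ,56^\circ)$.

**Case $k=4$.** From now on $m=2$. Take
$$P(z)=25z^4-48z^3+36z^2+16z-3.$$
At $z_0=1.085+0.93\,\mathrm i$ we have $P(z_0)\approx0.0463+0.0019\,\mathrm i$ and $P'(z_0)\approx-104.7+24.4\,\mathrm i$. So there is a root with $|z-z_0|<0.002$. It satisfies $|z|>1.4$ and $40.5^\circ<\arg z<40.7^\circ$, whence $z^{-2}\in K_2$ and $-z^{-4}\in K_4$. Choose
$$25B_1=48z^{-1}-36z^{-2},\qquad25B_3=-16z^{-3}+3z^{-4}.$$
Then $B_1+B_3=1$. The arguments of $B_1$ and $B_3$ lie in $(-12^\circ,-10^\circ)$ and $(63^\circ,65^\circ)$.

**Case $k=5$.** Take
$$P(z)=137z^5-300z^4+300z^3+200z^2-75z+12.$$
The root we need is very close to the diagonal, so we locate it more precisely. At $z_0=1.26(1+\mathrm i)$, to the digits shown,
$$P(z_0)=1.50619+0.42888\,\mathrm i,\qquad P'(z_0)=-1676.20-1439.22\,\mathrm i.$$
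Hence $z_1=z_0-P(z_0)/P'(z_0)=1.260644+1.259703\,\mathrm i$, to the digits shown.

We have $|z_1-z_0|<7.1\cdot10^{-4}$, and $|P''|\le40320$ on $\{|z|\le2\}$. Taylor's formula gives $|P(z_1)|<0.011$ and $|P'(z_1)|>2000$. By (2.2), there is a root with $|z-z_1|<3\cdot10^{-5}$.

In particular $\operatorname{Re}z>\operatorname{Im}z$, so that $44.9^\circ<\arg z<45^\circ$, and $|z|>1.7$. Again $z^{-2}\in K_2$ and $-z^{-4}\in K_4$. We split the second weight as $298+2$ and choose
$$137B_1=300z^{-1}-298z^{-2},\qquad137B_3=-200z^{-3}+75z^{-4},\qquad137B_5=-12z^{-5}-2z^{-2}.$$
Then $B_1+B_3+B_5=1$. The three arguments are within one degree of $-12^\circ$, $55^\circ$ and $19^\circ$.

**Case $k=6$.** By the intermediate value theorem, there is $t\in(0.34,0.35)$ with
$$360t+800t^3-900t^4+288t^5=147.$$
Let $z^{-1}=t(1-\mathrm i)$, so that $|z|>2$. Now $z^{-2}=-2t^2\mathrm i$ and $z^{-6}=8t^6\mathrm i$ are purely imaginary. Thus $K_2$ and $K_6$ are segments centred at $0$, while $K_4=\{4t^4\}$.

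Take $g_1=1$, $g_3=g_5=-1$, $y_{i6}=0$ and $y_{i2}=-2t^2\theta\,\mathrm i$, where
$$\theta=\frac{360t-800t^3+288t^5}{900t^2}\in(0,1).$$
Give the whole fourth weight to $i=3$. Divide the second weight between $i=1$ and $i=5$ in the ratio $(360t-800t^3):288t^5$. This yields
$$147B_1=360t-800t^3\,\mathrm i,\qquad147B_3=800t^3(1+\mathrm i)-900t^4,\qquad147B_5=288t^5.$$
The sum of the $B_i$ is $1$, and their arguments lie in $(-16^\circ,59^\circ)$. ∎

*Proof of Theorem 1.1.* The cases $k\le2$ are in Corollary 3.2.

For $3\le k\le6$, let $z$ be given by Lemma 4.3. By Lemma 4.2, $\mu_n=\sigma_1(xz^n)$ is the unique generalized barycenter of its $k$ predecessors. Since $m_2(\mu_n)=|x||z|^n$ is unbounded, the weights are not stable.

The generalized barycenter of Dirac masses $\delta_{x_j}$ is the Dirac mass at $\sum_j\lambda_jx_j$. For $k\ge7$, the linear BDF$k$ recursion has unbounded solutions [4, 8], so these weights are not stable either. ∎

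## 5 Proof of Theorem 1.2

We hide the growing polygon in a small amount of mass placed far away. In the limit it decouples from the rest of the measure and does not feel the energy. In this section $H=\mathbb R^d$.

**Lemma 5.1 (Splitting).** *(i) If $\mu^h\rightharpoonup\beta$, there are $\rho^h\rightharpoonup\delta_0$ such that $W_2(\mu^h,\beta*\rho^h)\to0$.*

*(ii) If $\rho^h\rightharpoonup\delta_0$ and $\tilde\rho^h\rightharpoonup\delta_0$, then for all $\beta,\tilde\beta\in\mathcal P_2(\mathbb R^d)$,*
$$W_2^2(\beta*\rho^h,\tilde\beta*\tilde\rho^h)=W_2^2(\beta,\tilde\beta)+W_2^2(\rho^h,\tilde\rho^h)+o(1).$$

*Proof.* (i) By Skorohod's theorem, $\mu^h$ is the law of $U+Z^h$, where $U\sim\beta$ and $Z^h\to0$ almost surely. The $Z^h$ are bounded in $L^2$, so their laws satisfy $\rho^h\rightharpoonup\delta_0$. It remains to make the two summands independent at a small cost.

Choose $r_h\to0$ such that $A_h=\{|Z^h|\le r_h\}$ has probability tending to one. The conditional law $\beta^h$ of $U$ given $A_h$ converges to $\beta$ in $W_2$. On a larger probability space, define $\hat U$ and $\hat Z$ as follows.

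* Outside $A_h$, let $\hat Z=Z^h$, and let $\hat U$ be an independent sample of $\beta$.
* On $A_h$, let $\hat U$ have conditional law $\beta$ and be optimally coupled with $U$. Let $\hat Z$ be an independent sample of the conditional law of $Z^h$ given $A_h$.

Then $(\hat U,\hat Z)\sim\beta\otimes\rho^h$. Moreover, $\|Z^h-\hat Z\|\le2r_h$ and
$$\|U-\hat U\|^2\le W_2^2(\beta^h,\beta)+2\,\mathbb E\big[|U|^2\mathbf 1_{A_h^c}\big]+2\,\mathbb P(A_h^c)\,m_2^2(\beta)\to0.$$

(ii) Let $U\sim\beta$ and $Z\sim\rho^h$ be coupled in any way. For every $R>0$,
$$|\mathbb E\,U\cdot Z|\le R\,\mathbb E|Z|+\|U\mathbf 1_{\{|U|>R\}}\|\,\|Z\|.$$
Since $\mathbb E|Z|\to0$ and $\|Z\|$ is bounded, $\mathbb E\,U\cdot Z\to0$ uniformly over all couplings. The same holds with $\tilde U\sim\tilde\beta$ in place of $U$, or with $\tilde Z\sim\tilde\rho^h$ in place of $Z$. Hence, uniformly over all couplings of the four variables,
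$$\|(U+Z)-(\tilde U+\tilde Z)\|^2=\|U-\tilde U\|^2+\|Z-\tilde Z\|^2+o(1).$$
To obtain "$\ge$", glue the four variables along an optimal plan between the two convolutions. To obtain "$\le$", take $(U,\tilde U)$ and $(Z,\tilde Z)$ optimal and independent of each other. ∎

In particular, if $\mu^h\rightharpoonup\beta$ and the data $\nu_j$ are fixed, then
$$\mathcal E(\mu^h)=\mathcal E(\beta)+m_2^2(\rho^h)+o(1).\tag{5.1}$$
This recovers the lower semicontinuity of $\mathcal E$. Together with its coercivity and (H1), it shows that (1.1) always has a minimizer.

*Proof of Theorem 1.2.* Let $z$ be given by Lemma 4.3, and set $x_n=\delta|z|^{1-k}z^n$. Consider the starting values
$$\mu_j^\varepsilon=\beta_j*\sigma_\varepsilon(x_j),\qquad0\le j<k.$$
They satisfy $W_2(\mu_j^\varepsilon,\beta_j)\le|x_j|\le\delta$. Since $\sigma_\varepsilon(x)\rightharpoonup\delta_0$ as $\varepsilon\to0$, the bound on their energies follows from (H2) for small $\varepsilon$.

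Take any sequence $\varepsilon_h\to0$ and any discrete solutions $(\mu_n^h)_n$ with these starting values. Write $\sigma_n^h=\sigma_{\varepsilon_h}(x_n)$. We claim that, along a subsequence, there are $\beta_k,\dots,\beta_N$ such that
$$W_2(\mu_n^h,\beta_n*\sigma_n^h)\to0\qquad(0\le n\le N).\tag{5.2}$$

This is trivial for $n<k$. Let $n\ge k$, and suppose that (5.2) holds for all smaller indices. Compare $\mu_n^h$ with a fixed measure of finite energy. By coercivity and (H1), both $m_2(\mu_n^h)$ and $\Phi(\mu_n^h)$ are bounded above. Along a subsequence, we therefore have $\mu_n^h\rightharpoonup\beta_n$ with $\Phi(\beta_n)<\infty$. By Lemma 5.1(i), $W_2(\mu_n^h,\beta_n*\rho^h)\to0$ for some $\rho^h\rightharpoonup\delta_0$.

Now use $\beta_n*\sigma_n^h$ as a competitor in (1.1). By Lemma 5.1(ii) and the induction hypothesis, all squared distances split. The terms $W_2^2(\beta_n,\beta_{n-j})$ cancel, and we are left with
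$$\sum_j\lambda_j\big(W_2^2(\rho^h,\sigma_{n-j}^h)-W_2^2(\sigma_n^h,\sigma_{n-j}^h)\big)\le2b\tau\big(\Phi(\beta_n*\sigma_n^h)-\Phi(\mu_n^h)\big)+o(1).$$
By (H1) and (H2), the upper limit of the right-hand side is at most zero. By Lemma 4.2, the left-hand side is at least $c\,W_2^2(\rho^h,\sigma_n^h)$, with $c$ independent of $h$. So $W_2(\rho^h,\sigma_n^h)\to0$. Convolution with $\beta_n$ does not increase $W_2$, and (5.2) follows.

Since $\sigma_n^h$ has mean zero, (5.2) gives, for $k\le n\le N$,
$$\lim_hm_2^2(\mu_n^h)=m_2^2(\beta_n)+|x_n|^2\ge\delta^2|z|^{2(n+1-k)}>\delta^2(1.08)^{2(n-k)}.$$
The sequence $\varepsilon_h$ and the discrete solutions were arbitrary. Hence, for all sufficiently small $\varepsilon$, every discrete solution satisfies the asserted bounds. ∎

**Remark 5.2.** Theorem 1.2 also holds for $\Phi+\frac\alpha2m_2^2$ when $|\alpha|\tau$ is small. This covers the Fokker–Planck equation with quadratic confinement.

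Indeed, the extra term splits by Lemma 5.1(ii). In the problem for $\rho^h$, it replaces $J$ by a positive multiple of the functional $J$ with weights $\lambda/(1+b\tau\alpha)$. The estimate for $J$ in Lemma 4.2 does not use that the weights have sum one. The inequalities in Lemma 4.3 are strict, so they survive a small rescaling of the weights.

## 6 Proof of Theorem 1.3

Let $\nu_j=(F_{-j\tau})_\sharp\nu$, and denote the functional in (1.1) by
$$\Psi(\mu)=\sum_j\lambda_jW_2^2(\mu,\nu_j)+2b\tau\int V\,d\mu.$$
We first remove the part of the motion that is given by gradient maps.

**Lemma 6.1.** *Let $\psi_j\in C^2(\mathbb R^d)$ satisfy $\|D^2\psi_j-I\|_\infty\le\vartheta\le\frac12$ and $\sum_j\lambda_j\psi_j=\frac12|x|^2+b\tau V$. Set $\tilde\nu_j=((\nabla\psi_j)^{-1})_\sharp\nu_j$. Then there is a constant $A$ such that, for all $\mu$,*
$$\Big|\Psi(\mu)-A-\sum_j\lambda_jW_2^2(\mu,\tilde\nu_j)\Big|\le\vartheta\sum_j|\lambda_j|\,W_2^2(\mu,\tilde\nu_j).$$

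*Proof.* The map $\nabla\psi_j$ is a bijection with a $2$-Lipschitz inverse. For a function $r_j$ of $y$ alone, with at most quadratic growth,
$$|x-\nabla\psi_j(y)|^2=|x|^2-2\psi_j(x)+r_j(y)+2\big(\psi_j(x)-\psi_j(y)-\nabla\psi_j(y)\cdot(x-y)\big).$$
The last term lies between $(1-\vartheta)|x-y|^2$ and $(1+\vartheta)|x-y|^2$. Minimize over couplings of $\mu$ and $\tilde\nu_j$, and sum with the weights $\lambda_j$. The terms that depend on $x$ alone cancel with $2b\tau V$. The claim follows with $A=\sum_j\lambda_j\int r_j\,d\tilde\nu_j$. ∎

Uniformly in $x$, the backward flow has the expansion
$$F_{-s}(x)=x+s\nabla V+\tfrac{s^2}4\nabla|\nabla V|^2+s^3w+O(s^4),\tag{6.1}$$
where
$$6w=\nabla\big(\nabla V\cdot D^2V\,\nabla V\big)-(D^2V)^2\nabla V.$$
The terms of order at most two are gradients. The field $w$ need not be one.

### 6.1 Proof of Theorem 1.3-(i)

Take
$$\psi_j=\tfrac12|x|^2+j\tau V+\tfrac14j^2\tau^2|\nabla V|^2.\tag{6.2}$$
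Since $\sum_jj^2\lambda_j=0$, Lemma 6.1 applies with $\vartheta=O(\tau)$. By (6.1), $e:=\max_jW_2(\nu,\tilde\nu_j)\le C\tau^3$.

Let $\mu\in M_\tau(\nu)$, and set $r=W_2(\mu,\nu)$ and $\Lambda=\sum_j|\lambda_j|$. From (2.1), Lemma 6.1 and $\Psi(\mu)\le\Psi(\nu)$, we get
$$r^2-2\Lambda re\le\sum_j\lambda_j\big(W_2^2(\mu,\tilde\nu_j)-W_2^2(\nu,\tilde\nu_j)\big)\le\vartheta\Lambda\big((r+e)^2+e^2\big).$$
Thus $r\le Ce$ as soon as $\vartheta\Lambda\le1/4$.

If $d=1$, every function is a derivative. We may then choose $\psi_j'$ to be the Taylor polynomial of degree $p$ of $\tau\mapsto F_{-j\tau}$. With suitable constants of integration, the order conditions give the identity required in Lemma 6.1. Now $e\le C\tau^{p+1}$, and the same argument applies. ∎

### 6.2 Proof of Theorem 1.3-(ii)

*Step 1: a circle with nonzero circulation.* In the $(x_1,x_2)$-plane, let $\Gamma$ be the boundary of the closed disc with centre $(0,3)$ and radius $1$. Choose $V\in C_c^\infty(\mathbb R^d)$ equal to $x_1x_2^2/2$ in a neighbourhood of the disc. There the only nonzero components of $(D^2V)^2\nabla V$ are
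$$\big(\tfrac12x_2^4+x_1^2x_2^2,\ \ \tfrac32x_1x_2^3+x_1^3x_2\big).$$
The curl of this planar field is $x_2(x_1^2-x_2^2/2)$, which is negative on the disc. Hence $w$ has positive counterclockwise circulation along $\Gamma$.

Let $\gamma:\mathbb R/\mathbb Z\to\Gamma$ be any smooth counterclockwise diffeomorphism, and set
$$\ell^2=\int_0^1|\gamma'|^2\,ds,\qquad\kappa=\ell^{-2}\int_0^1w(\gamma)\cdot\gamma'\,ds>0.$$
The field $w(\gamma)-\kappa\gamma'$ has zero circulation. So there is $u\in C_c^\infty(\mathbb R^d)$ with $\nabla u(\gamma)=w(\gamma)-\kappa\gamma'$: integrate the tangential component along $\Gamma$, and extend with the prescribed normal derivatives.

Add $j^3\tau^3u$ to the function $\psi_j$ in (6.2). Since $\sum_jj^3\lambda_j=0$, Lemma 6.1 still applies with $\vartheta=O(\tau)$. By (6.1), uniformly in $s$,
$$(\nabla\psi_j)^{-1}\big(F_{-j\tau}(\gamma(s))\big)=\gamma(s+\kappa j^3\tau^3)+O(\tau^4).\tag{6.3}$$
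Thus the remaining motion is a slip of size $\tau^3$ along $\Gamma$.

*Step 2: particles spaced at the scale of the slip.* Let $\langle s\rangle=\operatorname{dist}(s,\mathbb Z)$ and
$$\rho_N(s)=\frac1N\sum_{i=0}^{N-1}\delta_{\gamma((i+s)/N)}.$$
For fixed $s,s'\in\mathbb R$,
$$\lim_{N\to\infty}N\,W_2(\rho_N(s),\rho_N(s'))=\ell\,\langle s-s'\rangle.\tag{6.4}$$
The upper bound follows by shifting the labels by an integer nearest to $s-s'$. For the lower bound, the distance from the $i$-th atom of $\rho_N(s)$ to the support of $\rho_N(s')$ is $|\gamma'(i/N)|\langle s-s'\rangle/N+o(1/N)$, uniformly in $i$.

Define
$$f_\theta(s)=\sum_j\lambda_j\langle s-\theta j^3\rangle^2.$$
The continuous function $\theta\mapsto f_\theta(1/2)-f_\theta(0)$ equals $1/4$ at $\theta=0$, and its integral over $[0,1]$ is zero. So we can fix $\theta\in(0,1)$ with $f_\theta(1/2)<f_\theta(0)$.

Take $\nu=\rho_N(0)$ and $\tau=\tau_N:=(\theta/(\kappa N))^{1/3}$. By (6.3), $W_2(\tilde\nu_j,\rho_N(\theta j^3))=o(1/N)$. Suppose that, along a subsequence, there are $\mu_N\in M_{\tau_N}(\rho_N(0))$ with $N\,W_2(\mu_N,\rho_N(0))\to0$. Lemma 6.1 and (6.4), with $\Psi$ and $A$ depending on $N$, give
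$$N^2\big(\Psi(\mu_N)-A\big)\to\ell^2f_\theta(0),\qquad N^2\big(\Psi(\rho_N(1/2))-A\big)\to\ell^2f_\theta(1/2).$$
This contradicts the minimality of $\mu_N$. Therefore
$$\liminf_{N\to\infty}\tau_N^{-3}\operatorname{err}_{\tau_N}(\rho_N(0))>0,\tag{6.5}$$
which proves the first assertion.

*Step 3: fixed measures.* For fixed $\tau$, the function $\operatorname{err}_\tau$ is lower semicontinuous on the compact metric space $(\mathcal P(\Gamma),W_2)$. Indeed, let $\nu^h\to\nu$ and $\mu^h\in M_\tau(\nu^h)$. The second moments of the $\mu^h$ are bounded, and the functionals $\Psi$ converge uniformly on bounded sets. By (5.1), every limit point of $(\mu^h)$ for $\rightharpoonup$ belongs to $M_\tau(\nu)$. It remains to recall that $W_2$ is lower semicontinuous for this convergence.

Consequently, the sets
$$C_L=\{\nu\in\mathcal P(\Gamma):\operatorname{err}_\tau(\nu)\le L\tau^3\eta(\tau)\ \text{ for all }0<\tau\le1/L\},\qquad L\in\mathbb N,$$
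are closed.

As $\gamma$ varies, the measures $\gamma_\sharp\mathcal L^1$ are those with a smooth positive density on $\Gamma$, and they are dense in $\mathcal P(\Gamma)$. Each of them is the limit of the corresponding $\rho_N(0)$. By (6.5), $\rho_N(0)\notin C_L$ for large $N$. So every $C_L$ has empty interior. The complement of $\bigcup_LC_L$ is the required residual set. ∎

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient flows in metric spaces and in the space of probability measures.* Birkhäuser, Basel, 2005.

[2] A. Bouchriti, M. Pierre, and N. E. Alaa. Gradient stability of high-order BDF methods and some applications. *J. Difference Equ. Appl.*, 26, 2020.

[3] S. Chewi, T. Maunu, P. Rigollet, and A. J. Stromme. Gradient descent algorithms for Bures–Wasserstein barycenters. *Conference on Learning Theory*, 2020.

[4] C. W. Cryer. On the instability of high order backward-difference multistep methods. *BIT*, 12:17–25, 1972.

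[5] B. Düring, P. Fuchs, and A. Jüngel. A higher-order gradient flow scheme for a singular one-dimensional diffusion equation. arXiv:1509.00384, 2015.

[6] T. O. Gallouët, A. Natale, and G. Todeschi. From geodesic extrapolation to a variational BDF2 scheme for Wasserstein gradient flows. *Math. Comp.*, 93:2769–2810, 2024.

[7] T. O. Gallouët, A. Natale, and G. Todeschi. Toland duality and particle approximations for signed Wasserstein barycenters. arXiv:2609.17073, 2026.

[8] E. Hairer and G. Wanner. On the instability of the BDF formulas. *SIAM J. Numer. Anal.*, 20:1206–1209, 1983.

[9] S. Han, S. Esedoḡlu, and K. Garikipati. High order schemes for gradient flow with respect to a metric. *J. Comput. Phys.*, 2023.

[10] M. Jacobs and B. Zhou. The signed Wasserstein barycenter problem. arXiv:2602.05976, 2026.

[11] D. Matthes and S. Plazotta. A variational formulation of the BDF2 method for metric gradient flows. *ESAIM Math. Model. Numer. Anal.*, 53:145–172, 2019.

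[12] F. Otto. The geometry of dissipative evolution equations: the porous medium equation. *Comm. Partial Differential Equations*, 26:101–174, 2001.

[13] M. Pierre. Maximum time step for the BDF3 scheme applied to gradient flows. arXiv:2002.03925, 2020.

[14] F. Tornabene, M. Veneroni, and G. Savaré. Generalized Wasserstein barycenters. arXiv preprint, 2024.
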